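# Stabilizer nullity determines the echo state probability of doped Clifford quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum reservoir must forget its initial state, a requirement known as the echo state property (ESP). A large random Clifford reservoir with one reset qubit fails to do so a quarter of the time, and simulations indicate that quantum magic removes these failures. Here, we determine how much magic is needed and which measure of magic matters. We first obtain the exact Clifford failure probability at every system size. We then add an arbitrary fixed gate on the un-reset qubits and prove that the failure probability converges to $2^{-2m-\nu}$, where $m$ is the number of reset qubits and $\nu$ is the unitary stabilizer nullity of the gate. Each $T$ gate therefore halves the failure probability, and so does an arbitrarily weak non-Clifford rotation. With probability tending to one, the observables that escape the reset are spanned by Pauli strings, even though the dynamics is non-Clifford. Finally, we prove that a global rotation by a generic angle restores the ESP except with exponentially small probability.

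## I. Introduction

### A. Forgetting in Qubit-Resetting Reservoirs

Quantum reservoir computing feeds a time series into a fixed quantum system and trains a linear readout on its observables [1]. In the qubit-resetting architecture, each input overwrites a few qubits, and the same unitary then acts on the whole register. The readout is a function of the input history only when the initial state is eventually forgotten. This is the ESP [2,3].

Xia, Cao, Qiu and Li [4] recently examined the role of magic in this architecture. For a random Clifford unitary and one reset qubit, they obtained a limiting ESP probability of $3/4$ from a Poisson description of Pauli cycles. Their six-qubit simulations show the ESP being restored by a global non-Clifford rotation, whose magic they quantify by the stabilizer Rényi entropy [5].

### B. The Theoretical Gap: How Much Magic, and of Which Kind?

These findings leave the region between no magic and extensive magic unexplored. Does one $T$ gate restore the ESP? Does a weak rotation help less than a strong one?

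Nearby work addresses other questions. Wang and Qiu [6] give a Pauli-orbit criterion for a local ESP in specially designed Clifford routes. Doped Clifford circuits have been studied through their spectra [7] and their operator-space fragmentation [8]. Their Liouvillian gap has been studied under noise on every qubit [9], where forgetting is automatic. On the algebraic side, there is an exact formula for the probability that random vectors generate a finite vector space under a fixed linear map [10], and there are cycle indices for the classical groups [11]. These tools do not apply to non-Clifford dynamics.

The difficulty is that the same unitary is reused forever, so design properties at a fixed order do not decide the ESP. Moreover, a single protected observable destroys it, and that observable could be a superposition of exponentially many Pauli strings, protected by interference at a special angle.

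### C. Summary of Main Results

*1. An exact law without magic.—* With $m$ of $N$ qubits reset, a uniformly random Clifford reservoir violates the ESP with probability exactly $(4^{N-m}-1)/(4^N-1)$.

*2. A nullity law for every fixed gate.—* Adding any fixed gate on the un-reset qubits changes the limiting failure probability to $2^{-2m-\nu}$, where $\nu$ is its unitary stabilizer nullity [12]. This is our central result. It needs no genericity assumption and covers Clifford+$T$ circuits.

*3. Restoration by a global rotation.—* The family simulated in Ref. [4] has the ESP at all but finitely many angles, for all but an exponentially small fraction of Clifford unitaries.

## II. Dark Operators and the Exact Clifford Law

We first reduce the ESP to the absence of operators that never reach the reset qubits. We then compute the probability that a Pauli string is such an operator.

### A. The Doped Qubit-Resetting Architecture

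We use the encoding of Theorems 1 and 2 of Ref. [4]. For $1\le m<N$ and an input $u\in[0,1]$, the un-reset qubits evolve by

$$
\Phi_u(\rho)=\operatorname{Tr}_{\rm in}\!\left[U\big(\rho_{\rm in}(u)\otimes\rho\big)U^\dagger\right],\qquad \rho_{\rm in}(u)=\Big[\tfrac12(I+uZ)\Big]^{\otimes m}.
$$

**Definition 1 (Echo State Property [4]).** The reservoir has the ESP if, for almost every input sequence under the product Lebesgue measure, $\Phi_{u_0}\circ\cdots\circ\Phi_{u_{-\tau}}(\rho-\rho')\to0$ as $\tau\to\infty$ for all states $\rho,\rho'$.

We take $U=RC$, where $R$ is a prescribed unitary and $C$ is drawn once, uniformly from the Clifford group. We write $p_{\rm ESP}$ for the probability of the ESP.

Label the Hermitian Pauli strings $\sigma_v$ by $v\in V=\mathbb F_2^{2N}$, so that $\sigma_v\sigma_w=(-1)^{\langle v,w\rangle}\sigma_w\sigma_v$. They are orthonormal for the normalized trace $\operatorname{tr}=2^{-N}\operatorname{Tr}$, and $\|\cdot\|$ denotes the corresponding norm. The *support* of an operator is the set of labels in its Pauli expansion. For a subspace $F\subseteq V$, the operators supported in $F$ form an algebra $\mathcal A(F)$, with commutant $\mathcal A(F^\perp)$.

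Let $E$ be the $2m$-dimensional space of strings on the reset qubits. The Clifford acts by $C\sigma_vC^\dagger=\pm\sigma_{Sv}$, with $S$ uniform in $\mathrm{Sp}(V)$.

**Definition 2 (Magic Subspace and Nullity).** The labels $v$ for which $R^\dagger\sigma_vR$ is a signed Pauli string form a subspace. Its symplectic complement $M$ is the *magic subspace* of $R$. The dimension $\nu=\dim M$ is the unitary stabilizer nullity of Jiang and Wang [12].

After absorbing a Clifford factor into $C$ (Appendix A), we may assume

$$
R\in\mathcal A(M),\qquad R\sigma_vR^\dagger\text{ is a signed Pauli string}\iff v\in M^\perp. \tag{1}
$$

### B. Operator-Space Criterion for the ESP

Write $\mathcal O(X)=UXU^\dagger$. The *dark algebra* is

$$
\mathcal D=\{X:\ \mathcal O^kX\in\mathcal A(E^\perp)\text{ for all }k\in\mathbb Z\}.
$$

**Lemma 1 (Dark-Operator Criterion).** *The reservoir has the ESP if and only if $\mathcal D=\mathbb CI$.*

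*Proof.* This is a variant of standard mixing criteria for channels [13]. A proof is given in Appendix A. ∎

For a subspace $W$, let $\operatorname{core}(W)$ be its largest $S$-invariant subspace. By Eq. (1), $R$ commutes with every string in

$$
D=\operatorname{core}\big((E+M)^\perp\big).
$$

Hence $\mathcal O$ permutes these strings up to signs, and $\mathcal A(D)\subseteq\mathcal D$. For Clifford $R$ we have $M=0$ and $\mathcal D=\mathcal A(D)$.

**Theorem 1 (Exact Law for Pauli Obstructions).** *For every subspace $W\subseteq V$,*

$$
\Pr[\operatorname{core}(W)\ne0]=\frac{|W|-1}{4^N-1}. \tag{2}
$$

*Consequently, for every $N$ and every unitary $R$,*

$$
1-p_{\rm ESP}\ \ge\ \frac{2^{2N-\dim(E+M)}-1}{4^N-1}, \tag{3}
$$

*with equality when $R$ is Clifford.*

*Proof.* We apply Möbius inversion to the lattice of invariant subspaces and show that every term of dimension at least two averages to zero. The details are in Appendix B. ∎

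For a Clifford reservoir with $m=1$, this gives $p_{\rm ESP}=3\cdot4^{N-1}/(4^N-1)$, which takes the values $4/5,\,16/21,\,64/85,\ldots$ for $N=2,3,4,\ldots$. The limit $3/4$ of Ref. [4] follows without a Poisson approximation.

## III. Restoring the Echo State Property with Magic

Equation (3) limits what a given amount of magic can achieve. We now show that every fixed gate attains this limit.

### A. The Nullity Law

**Theorem 2 (Nullity Law).** *Fix $m\ge1$ and a gate $G$ of nullity $\nu$ on a fixed number of qubits. Let $R=K(G\otimes I)K^\dagger$, where $K$ is any $N$-qubit Clifford unitary for which $M\cap E=0$. Then, as $N\to\infty$ and uniformly in $K$,*

$$
\Pr[\mathcal D=\mathcal A(D)]\to1,\qquad p_{\rm ESP}\to1-2^{-2m-\nu}. \tag{4}
$$

*Proof.* By symmetry, two strings $\sigma_x,\sigma_z$ of a reset qubit can be treated as random and independent of $U$. Commutation with the time translates of $\sigma_x$ forces any dark operator outside the Pauli obstruction to have exponentially small Pauli coefficients. We then reveal $z$ in stages. A bounded number of its bits confines these operators to a space of dimension $O(2^{\epsilon N})$, for any prescribed $\epsilon>0$. The remaining bits eliminate that space entirely. The full proof is in Appendices C and D. ∎

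The condition $M\cap E=0$ holds whenever the gate acts on un-reset qubits. It also holds with probability tending to one when $K$ is uniform. Thus the limit (4) applies to $U=C'(G\otimes I)C$, with independent random Cliffords, for every gate $G$. For one reset qubit the values are as follows.

| Gate | $\nu$ | $\lim p_{\rm ESP}$ |
|---|---|---|
| Clifford | 0 | $3/4$ |
| $T$, or $e^{-i\alpha Z/2}$ with $\alpha\notin\frac\pi2\mathbb Z$ | 1 | $7/8$ |
| Controlled-$\sqrt Z$, or a generic one-qubit gate | 2 | $15/16$ |
| Toffoli | 3 | $31/32$ |
| $T^{\otimes t}$ | $t$ | $1-2^{-2-t}$ |

**Corollary ($T$-Doped Circuits).** *For fixed $t$ and independent uniform Cliffords, $U=C_tTC_{t-1}\cdots TC_0$ has $p_{\rm ESP}\to1-2^{-2m-t}$.*

*Proof.* The products $K_j=C_t\cdots C_j$ are independent and uniform, and $U=RK_0$ with $R=(K_tTK_t^\dagger)\cdots(K_1TK_1^\dagger)$. With probability tending to one, the labels of the $t$ rotation axes are linearly independent modulo $E$. A string that anticommutes with some axis then splits into distinct strings that cannot recombine. So $M$ is the span of the axes, $\nu=t$, and $M\cap E=0$. Finally, $R$ is Clifford-conjugate to one of finitely many fixed gates, indexed by the commutation relations of the axes. Theorem 2 applies to each. ∎

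Two $T$ gates are therefore worth exactly one additional reset qubit. The strength of a gate does not enter Eq. (4). A product of sufficiently many, sufficiently weak rotations is as close to the identity as we wish, yet brings the limiting ESP probability as close to one as we wish. Continuous measures such as the stabilizer Rényi entropy assign almost no magic to such a gate.

### B. Extensive Magic from a Global Rotation

Reference [4] simulates $U(\alpha)=R_z(\alpha)C$, with $R_z(\alpha)=\exp(-\frac{i\alpha}2\sum_jZ_j)$. Its nullity grows with $N$, so it needs a separate argument.

**Theorem 3 (ESP under a Global Rotation).** *Fix $m\ge1$. With probability $1-O(N^32^{-N/4})$ over $C$, the reservoir $U(\alpha)$ has the ESP for all but finitely many $\alpha\in[0,2\pi)$, including every $\alpha$ for which $e^{i\alpha}$ is transcendental.*

*Proof.* Otherwise a dark operator would continue analytically to $\alpha=0$. At first order in $\alpha$ it leaks onto a Pauli string whose amplitude reaches the reset qubits without cancellation. See Appendix E. ∎

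## IV. Discussion and Conclusion

For a random Clifford reservoir with a fixed non-Clifford gate, the limiting probability of forgetting depends on the single integer $2m+\nu$. Reaching a limiting failure probability of at most $\delta$ requires $\nu\ge\log_2(1/\delta)-2m$, and every gate of that nullity on the un-reset qubits suffices. The nullity, introduced as a lower bound on $T$-count, thus acquires an exact dynamical meaning.

These results concern whether the reservoir forgets, and say nothing about its speed or its task performance. Theorem 2 gives no convergence rate in $N$ and does not cover gates whose magic subspace meets $E$. Theorem 3 does not locate the exceptional angles, so it leaves the particular value $\alpha=\pi/4$ undecided.

## References

[1] K. Fujii and K. Nakajima, Phys. Rev. Applied **8**, 024030 (2017).

[2] H. Jaeger, GMD Report 148 (2001).

[3] R. Martínez-Peña and J.-P. Ortega, Phys. Rev. E **107**, 035306 (2023).

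[4] W. Xia, S. Cao, X. Qiu and X. Li, *Quantum magic and non-commutativity as computational resources in quantum reservoir computing*, arXiv:2607.12035.

[5] L. Leone, S. F. E. Oliviero and A. Hamma, Phys. Rev. Lett. **128**, 050402 (2022).

[6] C. Wang and X. Qiu, *Fisher-orthogonal memory in quantum reservoir computing*, arXiv:2607.29219.

[7] D. Szombathy et al., *Spectral properties versus magic generation in T-doped random Clifford circuits*, arXiv:2412.15912.

[8] M. D. Kovács, C. J. Turner, L. Masanes and A. Pal, *Operator space fragmentation in perturbed Floquet-Clifford circuits*, arXiv:2408.01545.

[9] H. E. Kim, A. D. Kim and J. Y. Lee, *Liouvillian gap in dissipative Haar-doped Clifford circuits*, arXiv:2602.03234.

[10] R. P. Brent, S. Gao and A. G. B. Lauder, SIAM J. Discrete Math. **16**, 276 (2003).

[11] J. Fulman, J. Group Theory **2**, 251 (1999).

[12] J. Jiang and X. Wang, *Lower bound the T-count via unitary stabilizer nullity*, arXiv:2103.09999.

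[13] D. Burgarth, G. Chiribella, V. Giovannetti, P. Perinotti and K. Yuasa, *Ergodic and mixing quantum channels in finite dimensions*, arXiv:1210.5625.

[14] D. E. Taylor, *The Geometry of the Classical Groups* (Heldermann, 1992).

[15] H. H. Crapo, J. Combin. Theory **1**, 126 (1966).

## Appendix A: Normal Form and Proof of Lemma 1

We repeatedly use Witt's theorem [14]: every linear bijection between two subspaces of $V$ that preserves $\langle\cdot,\cdot\rangle$ extends to an element of $\mathrm{Sp}(V)$.

### 1. Absorbing the Clifford Factor

By Witt's theorem, followed by a Pauli correction of signs, there is a Clifford $K'$ with $K'^\dagger\sigma_vK'=R^\dagger\sigma_vR$ for all $v\in M^\perp$. Then $\tilde R=RK'^\dagger$ commutes with $\mathcal A(M^\perp)$, so it lies in $\mathcal A(M)$. If $\tilde R\sigma_v\tilde R^\dagger=\pm\sigma_w$, then $w\in M^\perp$ by Definition 2, and hence $v=w$. Since $U=\tilde R(K'C)$ and $K'C$ is uniform, we may assume Eq. (1).

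### 2. Dark Operators Violate the ESP

If $\mathcal D\ne\mathbb CI$, its traceless part contains an eigenvector $I\otimes X$ of $\mathcal O$, with eigenvalue $\lambda$ of modulus one. Then $\operatorname{Tr}[X\Phi_u(\rho)]=\lambda^{-1}\operatorname{Tr}[X\rho]$ for every $u$. Two states distinguished by $X$ never converge.

### 3. Their Absence Implies the ESP

The map $\Phi_0$ is the compression of the unitary $\mathcal O$ to $\mathcal A(E^\perp)$. Any eigenvector of $\Phi_0$ with a unimodular eigenvalue is therefore an eigenvector of $\mathcal O$, and is dark. If $\mathcal D=\mathbb CI$, it follows that $\Phi_0^k$ converges to the completely depolarizing channel $\Delta$. The Choi matrix of $\Delta$ is positive definite, so $\Phi_0^k-\Delta/2$ is completely positive for some $k$.

Since $\rho_{\rm in}(u)\ge(1-u)^m\rho_{\rm in}(0)$, the map $\Phi_u-(1-u)^m\Phi_0$ is also completely positive. A block of $k$ consecutive inputs in $[0,1/2]$ thus acts as $q\Delta+(1-q)\Psi$, where $q=2^{-mk-1}$ and $\Psi$ is a channel. This contracts trace distance by $1-q$, as in Doeblin's argument. Almost every input sequence contains infinitely many disjoint such blocks. ∎

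## Appendix B: Proof of Theorem 1: Exact Law for Pauli Obstructions

### 1. Möbius Expansion

For an invertible map $g$ on a space $B$, let $\mu(g)$ be the Möbius number $\mu(0,B)$ of its lattice of invariant subspaces. The defining recursion of $\mu$ gives

$$
\mathbf 1[\operatorname{core}(W)=0]=\sum_{B\subseteq W,\ SB=B}\mu(S|_B).
$$

Let $\operatorname{Isom}(B)$ be the group preserving the possibly degenerate form on $B$, and let $a(B)$ be the mean of $\mu$ over this group. Conditioned on $SB=B$, the restriction $S|_B$ is uniform in $\operatorname{Isom}(B)$, by Witt's theorem. Hence

$$
\Pr[\operatorname{core}(W)=0]=\sum_{B\subseteq W}\Pr[SB=B]\,a(B). \tag{B1}
$$

We have $a(0)=1$, and $a(B)=-1$ for a line. Each line is invariant with probability $1/(4^N-1)$. Equation (2) therefore follows once we show that $a(B)=0$ whenever $\dim B\ge2$.

### 2. Cancellation of the Higher Terms

We use induction on $\dim B\ge2$, over all spaces with an alternating form.

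Suppose first that the form on $B$ is zero or nondegenerate. Then $\operatorname{Isom}(B)$ is $\mathrm{GL}(B)$ or $\mathrm{Sp}(B)$. Both groups are transitive on nonzero vectors and extend all isometries of subspaces. So Eq. (B1) holds for this group, with $V=W=B$. Its left side is zero. By induction its right side is $1-1+a(B)$, so $a(B)=0$.

Otherwise the radical $Q=B\cap B^\perp$ is nonzero, proper, and invariant under every isometry $g$. Crapo's complementation theorem [15] states that, for any element $Q$ of a finite lattice,

$$
\mu(\hat0,\hat1)=\sum_{Y\le Y'}\mu(\hat0,Y)\,\mu(Y',\hat1),
$$

where $Y,Y'$ range over the lattice complements of $Q$. Here these are the $g$-invariant linear complements. They all have the same dimension, so $Y=Y'$. Since $Y\cong B/Q$ and $B/Y\cong Q$,

$$
\mu(g)=c(g)\,\mu(g|_{B/Q})\,\mu(g|_Q),
$$

where $c(g)$ counts the invariant complements.

The group $\operatorname{Isom}(B)$ consists of the block-triangular maps with diagonal blocks in $\mathrm{GL}(Q)$ and $\mathrm{Sp}(B/Q)$ and an arbitrary off-diagonal block. Fix the diagonal blocks. Each of the $|\mathrm{Hom}(B/Q,Q)|$ complements is invariant for exactly one of the $|\mathrm{Hom}(B/Q,Q)|$ off-diagonal blocks, so $c(g)$ has conditional mean one. Thus $a(B)=a(B/Q)\,a(Q)$. This vanishes by induction, because $2\le\dim B/Q<\dim B$.

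This proves Eq. (2). Equation (3) follows from Lemma 1 with $W=(E+M)^\perp$. ∎

## Appendix C: Independence of Clifford Translates

### 1. Randomizing a Fixed Vector

Let $A$ be a subspace of dimension $a$, and let $v\notin A$. By Witt's theorem, the orbit of $v$ under the pointwise stabilizer of $A$ is $(v+A^\perp)\setminus A$. The removed set is empty or a proper affine subspace, so

$$
|\text{orbit of }v|\ge4^N2^{-a-1}. \tag{C1}
$$

Consequently, if a probability depends on $v$ only through this orbit, it is at most $2^{a+1}$ times its average over uniform $v\in V$.

### 2. Independence up to Nearly Full Dimension

We call subspaces *independent* if their sum is direct.

**Lemma 2.** *Let $F$ be a fixed subspace of dimension $n\ge2$. Then $L$ consecutive translates $S^jF$ are independent except with probability at most $2^{n^2+1}L\,2^{nL-2N}$.*

*Proof.* The law of $S$ is invariant under conjugation. Applying Eq. (C1) $n$ times, we may replace a basis of $F$ by independent uniform vectors $f_1,\dots,f_n$, at the cost of a factor $2^{n^2}$.

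A dependence is a relation $\sum_bq_b(S)f_b=0$, where the polynomials $q_b$ have degree less than $L$ and are not all zero. Let $g$ be their greatest common divisor. Given $S$, the left side is uniform on the image of $g(S)$, so it vanishes with probability $4^{-N}|\ker g(S)|$.

Fix $v\ne0$ and a polynomial $g'$ of degree $d\ge1$. Condition on $v,Sv,\dots,S^{d-1}v$, assumed independent. By Eq. (C1), $S^dv$ is then uniform on at least $4^N2^{-d}$ vectors. So $v$ has minimal polynomial $g'$ with probability at most $2^d4^{-N}$. Summing over $v$ gives

$$
\mathbb E|\ker g(S)|\le\sum_{g'\mid g}2^{\deg g'}.
$$

At most $2^{n(L-\deg g)}$ tuples have greatest common divisor $g$. Write $g=g'g''$, and recall that there are $2^d$ polynomials of degree $d$. The expected number of relations is then at most

$$
2^{nL-2N}\sum_{d'<L}2^{(2-n)d'}\sum_{d''\ge0}2^{(1-n)d''}\le2L\,2^{nL-2N}.\qquad∎
$$

## Appendix D: Proof of Theorem 2: The Nullity Law

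### 1. Reduction to Two Random Strings

The case $\nu=0$ is Theorem 1, so assume $\nu\ge1$. Let $\mathcal D(x,z)$ be the commutant of all the operators $\mathcal O^j\sigma_x$ and $\mathcal O^j\sigma_z$, $j\in\mathbb Z$. We will prove that, for $x,z$ uniform in $V$ and independent of each other and of $C$,

$$
\Pr\big[\mathcal D(x,z)\not\subseteq\mathcal A(M^\perp)\big]\to0. \tag{D1}
$$

To see that this suffices, note that a symplectic map fixing $M$ pointwise lifts to a Clifford commuting with $R$. Conjugation by this Clifford preserves the law of $U$. Two applications of Eq. (C1) therefore transfer Eq. (D1) to any fixed $x,z$ that are independent modulo $M$, at the cost of a factor $2^{2\nu+3}$.

Choosing them in $E$ gives $\mathcal D\subseteq\mathcal A((E+M)^\perp)$ with probability tending to one. On that event, $R$ commutes with $\mathcal OX$ for every $X\in\mathcal D$, so $\mathcal OX=CXC^\dagger$. The supports of dark operators then span an $S$-invariant subspace of $(E+M)^\perp$, and $\mathcal D=\mathcal A(D)$. Lemma 1 and Eq. (2) give Eq. (4).

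From now on, set

$$
n=\nu+1,\qquad F=M+\operatorname{span}(x),\qquad \Lambda_L=S^{-1}F+\dots+S^{-L}F.
$$

Call $L$ *free* if $\dim\Lambda_L=nL$. The *syndrome* of $v$ is the functional $\langle v,\cdot\rangle$ on $M$. Since $R\in\mathcal A(M)$, both $R\sigma_vR^\dagger$ and $R^\dagger\sigma_vR$ equal $\sigma_v$ times an element of $\mathcal A(M)$ that depends only on the syndrome. For an orthogonal projector $P$ on operator space, write $P_{vv}=\|P\sigma_v\|^2$.

### 2. Pauli Paths and Detection

The squared Pauli matrix elements $|\mathcal O_{wv}|^2$ define a Markov chain on $V$. Its paths have the form

$$
v_j=Sv_{j-1}+a_j,\qquad a_j\in M,
$$

and we consider only paths of positive probability. Step $j$ is *idle* if $Sv_{j-1}\in M^\perp$, in which case $a_j=0$. Otherwise it is *active*. By Eq. (1), all amplitudes of an active step have modulus at most some $\gamma<1$. All nonzero transition probabilities are at least some $\delta_0\in(0,1/2]$. Both constants depend only on $G$.

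A path of length $L$ *survives* if $\langle v_j,x\rangle=0$ for $1\le j\le L$.

**Lemma 3 (Detection).** *Fix $C$ such that $\ell$ consecutive translates of $M$ are independent. Except with probability $2^{\nu-\ell}$ over $x$, every $v$ with $Sv\notin M^\perp$ starts a path of length $\ell$ that does not survive.*

*Proof.* For $0\le j<\ell$, put $Y_j=\mathcal O^{-j}\sigma_x$. Its support lies in $S^{-j}x+S^{-1}M+\dots+S^{-j}M$, so it meets each coset of $M$ at most once. The Pauli terms of $Y_j$ thus have disjoint supports after conjugation by $R^\dagger$, and no cancellation occurs.

For each syndrome $s$, choose $b(s)\in M$ such that $\sigma_{y+b(s)}$ occurs in $R^\dagger\sigma_yR$ whenever $y$ has syndrome $s$. Define $y_0=x$ and $y_{j+1}=S^{-1}(y_j+b(s_j))$, where $s_j$ is the syndrome of $y_j$. Then $y_j$ is in the support of $Y_j$, and

$$
s_j(p)=\langle x,S^jp\rangle+\sum_{i<j}\langle b(s_i),S^{j-i}p\rangle,\qquad p\in M.
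$$

As $j$ varies, the first terms are independent uniform functionals on $M$. Hence $s_0,\dots,s_{\ell-1}$ are independent and uniform. They span the dual of $M$ except with probability $2^{\nu-\ell}$.

Assume that they span, and that every length-$\ell$ path from $v$ survives. Put $w=Sv$. Then $\mathcal O\sigma_v=\pm R\sigma_wR^\dagger$ commutes with every $Y_j$, so $\sigma_w$ commutes with $R^\dagger Y_jR$. By disjointness of supports, $\sigma_w$ commutes with $R^\dagger\sigma_{y_j}R$. So the support of $R\sigma_wR^\dagger$, a subset of $w+M$, is orthogonal to every $y_j$. Since the $s_j$ span, this support is a single point. Equation (1) gives $w\in M^\perp$. ∎

### 3. Strings with Few Active Steps

For $0<\eta\le1/2$, let $H(L,\eta)$ be the set of $v$ that start a surviving path of length $L$ with at most $\eta L$ active steps. With $H_2$ the binary entropy, put

$$
h(\eta)=H_2(\eta)+2\nu\eta,\qquad \kappa=\delta_0^\ell/\ell.
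$$

**Lemma 4.**

*(a) Suppose that $L$ is free and the conclusion of Lemma 3 holds. Let $P$ project onto a space of operators commuting with $\mathcal O^{-j}\sigma_x$ for $1\le j\le L$. Then $P_{vv}\le2^{1-\kappa\eta L}$ for all $v\notin H(L,\eta)$.*

*(b) If $L$ is free, then $|H(L,\eta)|\le4^N2^{(h(\eta)-n)L}$.*

*(c) Let $h(\eta)\le1/4$, and fix $C$ such that $L+1$ consecutive translates of $M$ are independent. Except with probability $2^{\nu-L/2}$ over $x$, each coset of $M$ meets $H(L,\eta)$ at most once.*

*Proof.* (a) Let $\Pi$ project onto $\mathcal A(x^\perp)$. For $X$ in the range of $P$, we have $\Pi\mathcal O^jX=\mathcal O^jX$ for $1\le j\le L$. The inner product of $X$ with $\sigma_v$ therefore equals that of $\mathcal O^LX$ with $(\Pi\mathcal O)^L\sigma_v$. This gives $P_{vv}\le\|(\Pi\mathcal O)^L\sigma_v\|^2$. Since $L$ is free, distinct paths from $v$ have distinct endpoints, so the right side equals the survival probability of the chain.

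Start a trial of $\ell$ steps at the first active step, and start each later trial at the first active step after the previous trial ends. By Lemma 3 and the strong Markov property, each trial is survived with conditional probability at most $1-\delta_0^\ell$. A surviving path from $v\notin H(L,\eta)$ starts at least $\eta L/\ell$ trials and completes all but possibly the last. The survival probability is thus at most $(1-\delta_0^\ell)^{\eta L/\ell-1}\le2^{1-\kappa\eta L}$.

(b) Record the syndrome of $Sv_{j-1}$ and the vector $a_j$ at each step. Both vanish at idle steps, so there are at most $2^{h(\eta)L}$ records. A record, together with survival, determines $\langle S^jv,f\rangle$ for all $f\in F$ and $1\le j\le L$. These are $nL$ independent affine conditions on $v$.

(c) Suppose that $v$ and $v+a$ both lie in $H(L,\eta)$, with $0\ne a\in M$. The differences between the two surviving paths are

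$$
d_j=S^ja+\sum_{i=1}^jS^{j-i}b_i,\qquad 1\le j\le L,
$$

with $b_i\in M$, and all are orthogonal to $x$. The sequence $b$ is a sum of two sequences with at most $\eta L$ nonzero entries each. So there are at most $2^{\nu+2h(\eta)L}$ choices of $(a,b)$. For each choice the $d_j$ are linearly independent, because their leading terms are $S^ja$. A uniform $x$ is orthogonal to all of them with probability $2^{-L}$. A union bound completes the proof. ∎

### 4. Two Bounds on Commutants

For a unital $*$-algebra $\mathfrak A$ with commutant $\mathfrak A'$, define $\omega(\mathfrak A)=4^{-N}\dim\mathfrak A'$. We write $\mathfrak A\vee\mathfrak B$ for the algebra generated by $\mathfrak A$ and $\mathfrak B$. We will use the fact that the ranges of two orthogonal projectors intersect in dimension at most $\operatorname{Tr}(P_1P_2)$.

**Lemma 5 (Concatenation).** *Let $\mathfrak A\subseteq\mathcal A(\Lambda_L)$, and let $kL$ be free. Then $\mathfrak A^{(k)}=\bigvee_{j=0}^{k-1}\mathcal O^{-jL}\mathfrak A$ lies in $\mathcal A(\Lambda_{kL})$, and $\omega(\mathfrak A^{(k)})\le\omega(\mathfrak A)^k$.*

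*Proof.* We have $U^L=C^L\Omega$, where $\Omega=(C^{-L}RC^L)\cdots(C^{-1}RC)\in\mathcal A(\Lambda_L)$. Since $\mathfrak A^{(k)}=\mathfrak A\vee\mathcal O^{-L}\mathfrak A^{(k-1)}$, the inclusion follows by induction.

For $A\in\mathfrak A$ and $B\in\mathfrak A^{(k-1)}$,

$$
\operatorname{tr}[A\,\mathcal O^{-L}(B)]=\operatorname{tr}[(\Omega A\Omega^\dagger)(C^{-L}BC^L)]=\operatorname{tr}A\,\operatorname{tr}B,
$$

because the two factors are supported in $\Lambda_L$ and $S^{-L}\Lambda_{(k-1)L}$, which meet only in zero.

The projector onto $\mathfrak A'$ is the Haar average of $X\mapsto AXA^\dagger$ over the unitaries $A\in\mathfrak A$. This map has trace $4^N|\operatorname{tr}A|^2$, so $\omega(\mathfrak A)=\int|\operatorname{tr}A|^2\,dA$. The projector inequality now gives

$$
\omega(\mathfrak A^{(k)})\le\iint\big|\operatorname{tr}[A\,\mathcal O^{-L}(B)]\big|^2\,dA\,dB=\omega(\mathfrak A)\,\omega(\mathfrak A^{(k-1)}).\qquad∎
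$$

**Lemma 6 (One Random String).** *Let $P$ project onto a fixed operator space $\mathcal X$, and let $z$ be uniform on an affine subspace of $V$ of codimension $r$. Then*

$$
\mathbb E\dim(\mathcal X\cap\sigma_z\mathcal X\sigma_z)\le2^r\sum_vP_{vv}^2.
$$

*Proof.* By the projector inequality, the dimension is at most $\sum_{v,w}|P_{vw}|^2(-1)^{\langle z,v+w\rangle}$. This quantity is nonnegative, and its average over all $z\in V$ is $\sum_vP_{vv}^2$. The affine subspace has density $2^{-r}$. ∎

### 5. Choice of Constants

Fix $\varepsilon>0$, and make the following choices in order.

1. Choose $\ell$ with $2^{\nu-\ell}\le\varepsilon$. This fixes $\kappa$.
2. Choose $\eta_0$ with $h(\eta_0)\le1/4$.
3. Choose $\eta\le\eta_0$ so that $h:=h(\eta)$ satisfies $3h<\kappa\eta_0/n$.
4. Put $c=\kappa\eta\le h$ and $J=\lceil2n/c\rceil$.
5. Put $L_0=1$. For $i<J$, choose a multiple $L_{i+1}=k_iL_i$ with $3\cdot2^{nL_i-cL_{i+1}/2}\le\varepsilon/J$.

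None of these depends on $N$ or $K$. We also use two growing lengths,

$$
L_*=\lfloor(2-h)N/n\rfloor,\qquad L'=\lfloor N/n\rfloor.
$$

Since $x\notin M$ with probability $1-o(1)$, Lemma 2 shows that $L_*$ is free with probability $1-o(1)$. All shorter lengths are then free too. So, except with probability $\varepsilon+o(1)$, the pair $(C,x)$ has three properties: $L_*$ is free, the conclusion of Lemma 3 holds, and the conclusion of Lemma 4(c) holds for $H(L',\eta_0)$. Fix such a pair and take $N$ large. Only $z$ remains random.

### 6. Revealing $z$ in Stages

The next step is a form of the multi-round exposure, or sprinkling, familiar from random graphs. Define

$$
\mathfrak A_0=\operatorname{span}\{I,\mathcal O^{-1}\sigma_x\},\qquad \mathfrak B_i=\bigvee_{j=0}^{k_i-1}\mathcal O^{-jL_i}\mathfrak A_i,\qquad \mathfrak A_{i+1}=\mathfrak B_i\vee\sigma_z\mathfrak B_i\sigma_z .
$$

Conjugation by $\sigma_z$ only changes the signs of Pauli coefficients. By induction, therefore:

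- $\mathfrak A_i\subseteq\mathcal A(\Lambda_{L_i})$.
- $\mathfrak B_i$ contains $\mathcal O^{-j}\sigma_x$ for $1\le j\le L_{i+1}$.
- $\mathfrak A_i$ and $\mathfrak B_i$ depend on $z$ only through its pairing with $\Lambda_{L_i}$.
- $\mathcal D(x,z)$ commutes with every $\mathcal O^j\mathfrak A_i$.

We claim that, except with probability $\varepsilon$,

$$
\omega(\mathfrak A_i)\le2^{-r_iL_i}\quad\text{for all }i\le J,\qquad r_i=\min\{ic/2,\ n-h-c/2\}. \tag{D2}
$$

The case $i=0$ is trivial. Condition on the pairing of $z$ with $\Lambda_{L_i}$, and suppose that the bound holds at stage $i$. Write $L=L_{i+1}$, and let $P$ project onto $\mathfrak B_i'$. Lemma 5 gives $\sum_vP_{vv}\le4^N2^{-r_iL}$. Split the sum in Lemma 6 according to whether $v\in H(L,\eta)$, and apply Lemma 4(a,b):

$$
\mathbb E\,\omega(\mathfrak A_{i+1})\le2^{nL_i}\big(2^{1-cL}2^{-r_iL}+2^{(h-n)L}\big)\le3\cdot2^{nL_i}\,2^{-(r_{i+1}+c/2)L}.
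$$

By Markov's inequality, the bound fails at stage $i+1$ with probability at most $\varepsilon/J$. This proves Eq. (D2). In particular, $r_J\ge n-2h$.

Now condition on the pairing of $z$ with $\Lambda_{L_J}$, and assume Eq. (D2). Let $\mathcal X$ be the commutant of $\bigvee_{j\in\mathbb Z}\mathcal O^j\mathfrak A_J$. It is $\mathcal O$-invariant, lies in $\mathcal A(x^\perp)$, and contains $\mathcal D(x,z)$. Lemma 5 with $k=\lfloor L_*/L_J\rfloor$ gives

$$
\dim\mathcal X\le4^N2^{-(n-2h)(L_*-L_J)}=O(2^{3hN}), \tag{D3}
$$

where we used $(1-2h/n)(2-h)\ge2-3h$ for $n\ge2$.

### 7. A Maximum Principle

Let $D_1=\operatorname{core}(F^\perp)$. The algebra $\mathcal A(D_1)$ is $\mathcal O$-invariant and commutes with $\mathcal A(\Lambda_{L_J})$, so it lies in $\mathcal X$. Let $\mathcal Y$ be its orthogonal complement in $\mathcal X$. Let $P$ now project onto $\mathcal Y$, and put

$$
\varphi(v)=\|P\sigma_v\|,\qquad\varphi_*=\max_v\varphi(v).
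$$

The function $\varphi$ vanishes on $D_1$ and outside $x^\perp$. Since $P$ commutes with $\mathcal O$,

$$
\varphi(v)\le\sum_{w\in Sv+M}|\mathcal O_{wv}|\,\varphi(w). \tag{D4}
$$

Suppose that $\varphi_*>0$, and let $v$ be a maximizer. If the step from $v$ is idle, then $Sv$ is another maximizer. This cannot continue forever, since the whole $S$-orbit of $v$ would then lie in $M^\perp\cap x^\perp$, forcing $v\in D_1$. So some maximizer has an active step.

Apply Eq. (D4) to that maximizer. At most one $w$ in the sum belongs to $H(L',\eta_0)$, and it contributes at most $\gamma\varphi_*$. Lemma 4(a) bounds the other terms. Thus $\varphi_*\le\gamma\varphi_*+2^\nu2^{(1-\kappa\eta_0L')/2}$, and

$$
\max_vP_{vv}=\varphi_*^2=O\big(2^{-\kappa\eta_0N/n}\big). \tag{D5}
$$

### 8. Eliminating the Remaining Operators

Under our conditioning, $\mathcal Y$ is fixed and $z$ is uniform on an affine subspace of codimension $nL_J$. Lemma 6, with Eqs. (D3) and (D5), gives

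$$
\Pr[\mathcal Y\cap\sigma_z\mathcal Y\sigma_z\ne0]\le2^{nL_J}\varphi_*^2\dim\mathcal Y=O\big(2^{(3h-\kappa\eta_0/n)N}\big)\to0.
$$

Any $X\in\mathcal D(x,z)$ is the sum of an element of $\mathcal A(D_1)$ and an element of $\mathcal Y$. The two have disjoint supports, so each commutes with $\sigma_z$. When the intersection above is zero, the second summand vanishes, and $X\in\mathcal A(D_1)\subseteq\mathcal A(M^\perp)$.

The total exceptional probability is at most $2\varepsilon+o(1)$. Since $\varepsilon$ was arbitrary, Eq. (D1) follows. ∎

## Appendix E: Proof of Theorem 3: ESP under a Global Rotation

Rotations of the reset qubits fix $\mathcal A(E^\perp)$ pointwise, so removing them does not change $\mathcal D$. Let $\mathcal Z\subset V$ be the set of labels of the $Z_j$ with $j>m$, and put $H_z=\sum_{p\in\mathcal Z}\sigma_p$. Let $\mathcal O_\alpha$ be conjugation by $e^{-i\alpha H_z/2}C$, and put $D_0=\operatorname{core}(E^\perp)$.

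### 1. Typical Clifford Unitaries

Let $L=\lfloor N/4\rfloor$. We claim that the following hold except with probability $O(N^32^{-N/4})$.

(i) $\operatorname{core}(E^\perp\cap\mathcal Z^\perp)=0$.

(ii) For each $p\in\mathcal Z$, there are $j_-\in[-L,-1]$ and $j_+\in[1,L]$ with $S^{j_\pm}p\notin E^\perp$.

(iii) For $p,p'\in\mathcal Z$ and $|j|\le L$, we have $S^jp+p'\notin D_0$, unless $j=0$ and $p=p'$.

By Eq. (2), property (i) fails with probability at most $2^{-N}$.

Fix $0\ne x\in E$. A failure of (ii) makes $x$ orthogonal to $L$ consecutive translates of $p$. A failure of (iii) makes it orthogonal to $L$ consecutive translates of $S^jp+p'$. In both cases these vectors are independent whenever $2L$ consecutive translates of a fixed plane containing $p$ and $p'$ are independent. By Lemma 2, that condition fails with probability $O(N2^{-N})$. By Eq. (C1), we may make $x$ uniform at the cost of a constant factor. Each of the $O(N^3)$ possible failures therefore has probability $O(2^{-L})$, which proves the claim.

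### 2. Continuation to the Clifford Point

Fix $C$ satisfying (i)–(iii). By the Cayley–Hamilton theorem, $X$ is dark if and only if $\mathcal O_\alpha^kX\in\mathcal A(E^\perp)$ for $0\le k<4^N$. The traceless dark operators thus form the kernel of a finite matrix of Laurent polynomials in $\zeta=e^{i\alpha}$, with coefficients in $\mathbb Q(i)$.

If this matrix has full column rank over $\mathbb Q(i)(\zeta)$, then a maximal minor is nonzero outside finitely many algebraic values of $\zeta$. Lemma 1 then gives the theorem.

Otherwise, take a kernel vector over that field, clear its denominators, and divide by the largest common power of $\zeta-1$. This gives an analytic family $X(\alpha)$ of traceless dark operators with $X(0)\ne0$. We show that no such family exists.

### 3. First-Order Leakage

Expand $\mathcal O_\alpha^kX(\alpha)=A_k+\alpha B_k+O(\alpha^2)$ for $k\in\mathbb Z$. Every $A_k$ and $B_k$ is supported in $E^\perp$, and

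$$
A_k=CA_{k-1}C^\dagger,\qquad B_k=CB_{k-1}C^\dagger-\tfrac i2[H_z,A_k].
$$

Hence the $A_k$ are supported in $D_0\setminus\{0\}$, and the commutators are supported in $D_0+\mathcal Z$. By (i), there are an integer $k$, a label $d$ in the support of $A_k$, and $p\in\mathcal Z$ with $\langle d,p\rangle=1$.

Let $\beta_j$ be the coefficient of $\sigma_{S^j(d+p)}$ in $B_{k+j}$. By (iii), the commutator contributes nothing to $\beta_j$ for $0<|j|\le L$, so $\beta_j=\pm\beta_{j-1}$ for those $j$. At $j=0$, again by (iii), only the pair $(d,p)$ contributes, and its contribution is nonzero.

By (ii), $\beta_{j_-}=\beta_{j_+}=0$. But $\beta_{j_-}=0$ forces $\beta_{-1}=0$, hence $\beta_0\ne0$, and therefore $\beta_{j_+}\ne0$. This contradiction completes the proof. ∎
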